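# The price of the half-space in a Bregman projection method for variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibali's Bregman projection method replaces one of the two projections in Popov's scheme by a projection onto a half-space. Its convergence theorem assumes that the kernel is strongly convex on the whole space, whereas the two-projection scheme needs this only on the feasible set. We show that the difference matters, and we measure it. For the entropy kernel on $[a,b]^n$, with $0<a<b$ fixed, the supremum of the values $\lambda L$ for which a constant step-size $\lambda$ guarantees convergence for all monotone $L$-Lipschitz mappings is
$$\frac{\log n+O(1)}{(b-a)\sqrt n}.$$
The known guarantee for the two-projection scheme does not depend on $n$. More generally, consider a finite-dimensional Legendre kernel with finite conjugate that is strongly convex near a nontrivial compact convex set $K$. For the sum of $n$ copies of this kernel on $K^n$, we determine the threshold up to constant factors. It stays away from zero if and only if the kernel grows at least quadratically. The lower bounds come from a weak convergence theorem in Hilbert spaces, and the upper bounds from explicit cycles for strongly monotone affine mappings.

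*2020 Mathematics Subject Classification.* 47J20, 47J25, 65K15.

*Key words and phrases.* Variational inequalities, subgradient extragradient method, Bregman distance, entropy, step-size threshold.

## 1. Introduction

Let $C$ be a closed convex subset of a real Hilbert space $\mathcal H$, and let $\mathcal F:C\to\mathcal H$ be monotone and $L$-Lipschitz. The associated variational inequality asks for $x^*\in C$ with
$$\langle \mathcal F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$
We write $\operatorname{Sol}(\mathcal F,C)$ for its set of solutions.

Given a convex kernel $f$, with conjugate $f^*$ and Bregman projection $\Pi_C$, the mirror version of Popov's method is
$$\begin{cases}y^k=\Pi_C\nabla f^*\big(\nabla f(x^k)-\lambda \mathcal F(y^{k-1})\big),\\ x^{k+1}=\Pi_C\nabla f^*\big(\nabla f(x^k)-\lambda \mathcal F(y^{k})\big).\end{cases}\tag{1.2}$$
Semenov [17] proved its convergence for solvable problems in finite dimensions when $f$ is $\sigma$-strongly convex on $C$ and $\lambda L<(\sqrt2-1)\sigma$. Gibali [4] replaced $C$ in the second line by a half-space $T_k\supseteq C$. With the normalization $\sigma=1$, he obtained weak convergence for the same step-sizes, assuming that $\nabla f$ is weakly sequentially continuous and that $f$ is strongly convex on all of $\mathcal H$.

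The half-space thus appears to cost nothing. However, it lets $x^k$ leave $C$, and the hypothesis on $f$ has been strengthened accordingly. The one non-quadratic distance displayed in [4] lies between the two hypotheses.

**Example 1.1.** The entropy $f(x)=\sum_{i=1}^n(x_i\log x_i-x_i)$ on $\mathbb R^n_+$ generates the Kullback–Leibler distance. It is $(1/b)$-strongly convex on $(0,b]^n$ for the Euclidean norm, in every dimension. It is not strongly convex on its domain.

We therefore ask: *if the kernel is strongly convex only on or near the feasible set, how much of the step-size survives the passage to the half-space?*

Let $\Lambda(f,C)$ be the supremum of the numbers $\ell\ge0$ with the following property. Whenever (1.1) is solvable and $\lambda L\le\ell$, the sequence $\{y^k\}$ of the half-space method (Algorithm 3.1 below) converges weakly to a solution from every starting pair. Our results are as follows.

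* Theorem 3.5 gives a lower bound for $\Lambda(f,C)$ in Hilbert spaces. It assumes strong convexity on $C$ and weak sequential continuity of $\nabla f$ near $C$. Outside $C$, the bound depends only on the growth of $f$.

* Let $f_n$ be the sum of $n$ copies of a finite-dimensional kernel $\varphi$ that is strongly convex near a compact convex set $K$ with more than one point. Theorem 3.9 shows that, up to factors independent of $n$,
$$\Lambda(f_n,K^n)\asymp\inf\left\{\frac{\sqrt{D_\varphi(x,y)}}{\|x-y\|}\ \middle|\ y\in K,\ 0<D_\varphi(x,y)\le n\right\}.$$
In particular, a step-size independent of $n$ exists exactly when $\varphi$ grows at least quadratically.

* For Example 1.1 and $C=[a,b]^n$, $0<a<b$, Theorem 3.12 gives $\Lambda(f,C)\operatorname{diam}C=\log n+O(1)$. Theorem 3.13 shows that, for large $n$, failure occurs at this scale on an open set of starting pairs.

Section 2 collects the tools. Section 3 states the algorithm and proves the results. Section 4 displays a cycle in dimension $1000$ with $\sigma=1$ and $\lambda L<\sqrt2-1$, and Section 5 concludes.

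### 1.1. Relation to previous work

Popov [16] removed one of the two evaluations of $\mathcal F$ from the extragradient method of Korpelevich [9]. Censor, Gibali and Reich [3] introduced the half-space, and Malitsky and Semenov [11] combined the two savings. For the Euclidean kernel our question does not arise.

In mirror methods with feasible iterates, such as those of Nemirovski [13] and Semenov [17], strong convexity is required only on $C$. Bregman schemes close to that of [4] are studied in [6, 14], again with strongly convex kernels. Orabona's recent work [15] on the entropic optimistic method concerns multiplicative weights, where there is no half-space step. We know of no earlier result that separates the half-space method from (1.2) through the behaviour of the kernel outside $C$. Our examples do not contradict [4, Theorem 3.7], whose hypotheses exclude their kernels.

Several ingredients below are borrowed. The use of the four-point identity in Lemma 3.4 follows Solodov and Svaiter [18]. Lemma 2.3 rests on the fact that the arithmetic mean minimizes a sum of Bregman distances in their second argument [1]. Prescribing a cycle and then interpolating the problem data is a standard way to build counterexamples; see [5].

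For a globally strongly convex kernel, Theorem 3.5 allows $\lambda L<\sigma/2$. This constant is familiar for methods with one evaluation per iteration [7, 10, 12], and we claim no novelty for it.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $\mathbb B$ for the closed unit ball, and
$$N_S(y)=\{v\mid\langle v,w-y\rangle\le0\text{ for all }w\in S\}$$
for the normal cone of a convex set $S$ at $y\in S$. Finite-dimensional spaces carry the Euclidean norm.

**Definition 2.1.** A *kernel* is a Legendre function $f:\mathcal H\to(-\infty,+\infty]$, in the sense of [2], whose conjugate is finite on $\mathcal H$. We put $U=\operatorname{int}\operatorname{dom}f$ and
$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\qquad(y\in U).$$
The kernel is *$\sigma$-strongly convex on* a convex set $S\subseteq U$ if $D_f(x,y)\ge\frac\sigma2\|x-y\|^2$ for all $x,y\in S$.

The gradient of a kernel is a strictly monotone bijection of $U$ onto $\mathcal H$, with inverse $\nabla f^*$ [2, Theorem 5.10]. The next lemma is [2, Corollary 7.9] together with the first-order optimality condition.

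**Lemma 2.2.** *Let $S$ be a closed convex set that meets $U$, and let $x\in U$. Then $D_f(\cdot,x)$ has a unique minimizer $\Pi_Sx$ on $S$. It is the unique point $\bar x\in S\cap U$ with $\nabla f(x)-\nabla f(\bar x)\in N_S(\bar x)$.*

Expanding the definition gives the three-point and four-point identities
$$D_f(x,w)=D_f(x,y)+D_f(y,w)+\langle\nabla f(y)-\nabla f(w),x-y\rangle,\tag{2.1}$$
$$\langle\nabla f(x)-\nabla f(x'),y-z\rangle=D_f(z,x)-D_f(z,x')+D_f(y,x')-D_f(y,x).\tag{2.2}$$

The following inequality takes the place of the triangle inequality used in [4]. Its point is that $x$ may lie outside $C$.

**Lemma 2.3.** *If $f$ is $\sigma$-strongly convex on $C$, then*
$$D_f(y,x)+D_f(y',x)\ge\frac\sigma4\|y-y'\|^2\qquad(y,y'\in C,\ x\in U).$$

*Proof.* Let $c=(y+y')/2\in C$. By (2.1), the left side equals $D_f(y,c)+D_f(y',c)+2D_f(c,x)$. Each of the first two terms is at least $\sigma\|y-y'\|^2/8$. $\square$

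We also need Minty's lemma (see [8, Chapter III]) and a two-point interpolation result.

**Lemma 2.4.** *If $\mathcal F$ is continuous on $C$, $z\in C$, and $\langle \mathcal F(y),y-z\rangle\ge0$ for all $y\in C$, then $z\in\operatorname{Sol}(\mathcal F,C)$.*

**Lemma 2.5.** *Let $P,Q,G_P,G_Q\in\mathcal H$ satisfy $\langle G_P-G_Q,P-Q\rangle>0$. Then there is a strongly monotone affine mapping $G$ with $G(P)=G_P$, $G(Q)=G_Q$ and Lipschitz constant $\|G_P-G_Q\|/\|P-Q\|$.*

*Proof.* Put $z=P-Q$ and write $G_P-G_Q=\alpha z+z'$, with $\alpha>0$ and $z'\perp z$. The operator
$$Jx=\frac{\langle z,x\rangle z'-\langle z',x\rangle z}{\|z\|^2}$$
is skew-adjoint, has norm $\|z'\|/\|z\|$, and maps $z$ to $z'$. Since $\|\alpha I+J\|^2=\alpha^2+\|J\|^2$, the mapping $G(x)=G_Q+(\alpha I+J)(x-Q)$ has the required properties. $\square$

## 3. The algorithm

Let $f$ be a kernel, and let $C\subseteq U$ be a closed convex set with more than one point. We write the method of [4] so that $y^0$ is produced by the same rule as the later $y^k$.

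**Algorithm 3.1.** Fix $\lambda>0$, $x^0\in U$ and $y^{-1}\in C$. For $k\ge0$, put $u^k=\nabla f(x^k)$ and compute
$$\begin{aligned}
y^k&=\Pi_C\nabla f^*\big(u^k-\lambda \mathcal F(y^{k-1})\big),\\
v^k&=u^k-\lambda \mathcal F(y^{k-1})-\nabla f(y^k),\\
T_k&=\{w\in\mathcal H\mid\langle v^k,w-y^k\rangle\le0\},\\
x^{k+1}&=\Pi_{T_k}\nabla f^*\big(u^k-\lambda \mathcal F(y^k)\big).
\end{aligned}$$

By Lemma 2.2, $y^k$ is characterized by $v^k\in N_C(y^k)$. In particular, $C\subseteq T_k$. Put $g^k=\lambda(\mathcal F(y^k)-\mathcal F(y^{k-1}))$. The same lemma characterizes $x^{k+1}$ by the existence of a multiplier $t_k$ such that
$$u^{k+1}=u^k-\lambda \mathcal F(y^k)-t_kv^k=\nabla f(y^k)-g^k-(t_k-1)v^k,\tag{3.1}$$
$$t_k\ge0,\qquad\langle v^k,x^{k+1}-y^k\rangle\le0,\qquad t_k\langle v^k,x^{k+1}-y^k\rangle=0.\tag{3.2}$$

### 3.1. Convergence

We work under two conditions.

**Condition 3.2.** The mapping $\mathcal F$ is monotone and $L$-Lipschitz on $C$, with $L>0$, and $\operatorname{Sol}(\mathcal F,C)\ne\emptyset$.

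**Condition 3.3.** The kernel $f$ is $\sigma$-strongly convex on $C$, with $\sigma>0$. For some $\varepsilon>0$, the set $C+\varepsilon\mathbb B$ lies in $U$, and $\nabla f$ is sequentially weak-to-weak continuous on it.

The second part of Condition 3.3 is automatic for a compact set $C$ in finite dimensions. We measure the growth of $f$ by the nondecreasing function
$$\omega(\rho)=\sup\{\rho\|x-y\|-D_f(x,y)\mid x\in\operatorname{dom}f,\ y\in C\},\qquad\rho\ge0.\tag{3.3}$$
Our step-size rule asks that, for some $\theta\in(0,1)$,
$$8\,\omega(\lambda Lr)\le\theta\sigma r^2\quad\text{for all real }r\text{ with }0\le r\le\operatorname{diam}C.\tag{3.4}$$

**Lemma 3.4.** *Assume Conditions 3.2–3.3 and (3.4). Put $\alpha_k=D_f(y^k,x^{k+1})$ and $\beta_k=D_f(y^k,x^k)$. For every $z\in\operatorname{Sol}(\mathcal F,C)$ and $k\ge0$,*
$$D_f(z,x^{k+1})+\alpha_k\le D_f(z,x^k)+\alpha_{k-1}-(1-\theta)(\alpha_{k-1}+\beta_k).\tag{3.5}$$

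*Proof.* By (3.1), the inclusion $t_kv^k\in N_C(y^k)$ and monotonicity,
$$\langle u^k-u^{k+1},y^k-y\rangle\ge\lambda\langle \mathcal F(y),y^k-y\rangle\qquad(y\in C).\tag{3.6}$$
Taking $y=z$ and using (2.2), we obtain
$$0\le\langle u^k-u^{k+1},y^k-z\rangle=D_f(z,x^k)-D_f(z,x^{k+1})+\alpha_k-\beta_k.\tag{3.7}$$
Next, (3.1) and (3.2) give
$$\begin{aligned}\alpha_k+D_f(x^{k+1},y^k)&=\langle\nabla f(y^k)-u^{k+1},y^k-x^{k+1}\rangle\\&=\langle g^k,y^k-x^{k+1}\rangle+\langle v^k,x^{k+1}-y^k\rangle\\&\le\|g^k\|\,\|x^{k+1}-y^k\|.\end{aligned}\tag{3.8}$$
Hence $\alpha_k\le\omega(\|g^k\|)\le\omega(\lambda L\|y^k-y^{k-1}\|)$. By (3.4) and Lemma 2.3 with $x=x^k$,
$$2\alpha_k\le\frac{\theta\sigma}4\|y^k-y^{k-1}\|^2\le\theta(\alpha_{k-1}+\beta_k).\tag{3.9}$$
Inequality (3.7) says that $D_f(z,x^{k+1})+\alpha_k\le D_f(z,x^k)+2\alpha_k-\beta_k$. Inserting (3.9) gives (3.5). $\square$

**Theorem 3.5.** *Assume Conditions 3.2–3.3 and (3.4). Then the sequences $\{x^k\}$ and $\{y^k\}$ of Algorithm 3.1 converge weakly to the same solution of (1.1).*

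*Proof.* By (3.5), $\alpha_k\to0$ and $\beta_k\to0$, and $D_f(z,x^k)$ converges for every solution $z$. Fix one such $z$. Lemma 2.3 gives $\frac\sigma4\|y^k-z\|^2\le D_f(z,x^k)+\beta_k$, so $\{y^k\}$ is bounded.

Suppose that $y^{k_j}\rightharpoonup\bar y$. Then $\bar y\in C$, and we claim that
$$u^{k_j}\rightharpoonup\nabla f(\bar y),\qquad u^{k_j+1}\rightharpoonup\nabla f(\bar y).\tag{3.10}$$
Let $\eta$ be a unit vector and $0<\tau\le\varepsilon$. From $D_f(y^k+\tau\eta,x^k)\ge0$ and convexity,
$$\langle u^k,\eta\rangle\le\frac{\beta_k+f(y^k+\tau\eta)-f(y^k)}\tau\le\frac{\beta_k}\tau+\langle\nabla f(y^k+\tau\eta),\eta\rangle.$$
Let $k=k_j\to\infty$ and then $\tau\to0$. Condition 3.3 yields $\limsup_j\langle u^{k_j},\eta\rangle\le\langle\nabla f(\bar y),\eta\rangle$. Applying this to $\pm\eta$ proves the first half of (3.10). The second half follows in the same way, with $x^{k+1}$ and $\alpha_k$ in place of $x^k$ and $\beta_k$.

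For $y\in C$, (3.6) can be written as
$$\lambda\langle \mathcal F(y),y^k-y\rangle\le\langle u^k-u^{k+1},y^k-z\rangle+\langle u^k-u^{k+1},z-y\rangle.$$
The first term on the right tends to zero by (3.7). The second tends to zero along $\{k_j\}$ by (3.10). Lemma 2.4 now shows that $\bar y$ is a solution.

Let $\tilde y$ be another weak cluster point. Since both points are solutions, the sequence
$$D_f(\bar y,x^k)-D_f(\tilde y,x^k)=f(\bar y)-f(\tilde y)-\langle u^k,\bar y-\tilde y\rangle$$
converges. By (3.10), $\langle\nabla f(\bar y)-\nabla f(\tilde y),\bar y-\tilde y\rangle=0$, so $\bar y=\tilde y$. Thus $y^k\rightharpoonup\bar y$.

Finally, $g^k\to0$ by (3.9). For every $\rho>0$, (3.3) and (3.8) give
$$(\rho-\|g^k\|)\|x^{k+1}-y^k\|\le\omega(\rho).$$
Hence $\limsup_k\|x^{k+1}-y^k\|\le\omega(\rho)/\rho$. By (3.4), the right side tends to zero with $\rho$. Therefore $x^k\rightharpoonup\bar y$. $\square$

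**Remark 3.6.** If $f$ is $\sigma$-strongly convex on $\mathcal H$, then $\omega(\rho)\le\rho^2/(2\sigma)$, and (3.4) holds for $\lambda L<\sigma/2$. Thus Theorem 3.5 contains [4, Theorem 3.7], where $\sigma=1$.

### 3.2. Cycles

We test the rule (3.4) on product problems.

**Condition 3.7.** The function $\varphi$ is a kernel on $\mathbb R^d$, and $K\subseteq\mathbb R^d$ is a compact convex set with more than one point. For some $\varepsilon,\sigma>0$, we have $K+\varepsilon\mathbb B\subseteq\operatorname{int}\operatorname{dom}\varphi$, and $\varphi$ is $\sigma$-strongly convex on $K+\varepsilon\mathbb B$.

Put $f_n(x)=\sum_{i=1}^n\varphi(x_i)$ on $(\mathbb R^d)^n$, and $\Lambda_n=\Lambda(f_n,K^n)$. The pair $(f_n,K^n)$ satisfies Condition 3.3 with the same $\sigma$ for every $n$.

Fix $q\in K$, and let $p$ maximize $D_\varphi(\cdot,q)$ over $K$. Then $p\ne q$, and the first-order condition at this maximum gives
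$$\delta:=\nabla\varphi(p)-\nabla\varphi(q)\in N_K(p).$$
Put
$$\xi=\nabla\varphi(q),\qquad\gamma=\langle\delta,\,p-\nabla\varphi^*(\xi-2\delta)\rangle.$$
Since $p=\nabla\varphi^*(\xi+\delta)$ and $\nabla\varphi^*$ is strictly monotone, $\gamma>0$.

The construction exploits the fact that all blocks share one multiplier $t_k$. One block is sent far outside $K$, where the kernel may be flat. The multiplier needed to reach $T_k$ then throws many other blocks from $p$ to $q$. Their joint return changes $\mathcal F$ enough to send the first block out again.

**Lemma 3.8.** *Assume Condition 3.7, and let $1\le m\le n-2$ be an integer. Let $\rho>0$, let $\eta\in\mathbb R^d$ be a unit vector, and let $w$ maximize $\langle\eta,\cdot\rangle$ over $K$. Put*
$$h=\langle\eta,\nabla\varphi^*(\nabla\varphi(w)+\rho\eta)-w\rangle,\qquad
\ell=\frac{\sqrt{(\rho+3m\gamma/h)^2+\|\delta\|^2/9}}{\|p-q\|\sqrt{m+1}}.\tag{3.11}$$
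*For every $\lambda>0$ there are a strongly monotone affine mapping $\mathcal F$ with Lipschitz constant $\ell/\lambda$ and a starting pair for which Algorithm 3.1, applied to $(f_n,K^n)$, has period two and no $y^k$ solves (1.1). In particular, $\Lambda_n\le\ell$.*

*Proof.* Strict monotonicity gives $h>0$. Put $\nu=m\gamma/h$ and $\zeta=\nabla\varphi(w)$, and define six vectors as follows.

| | blocks $1,\dots,m$ | block $m+1$ | block $m+2$ | other blocks |
|---|---|---|---|---|
| $P$ | $p$ | $p$ | $w$ | $q$ |
| $Q$ | $q$ | $q$ | $w$ | $q$ |
| $G_P$ | $-2\delta$ | $\delta/3$ | $-(\rho+4\nu)\eta$ | $0$ |
| $G_Q$ | $-2\delta$ | $-\delta/3$ | $-\nu\eta$ | $0$ |
| $u$ | $\xi$ | $\xi+2\delta/3$ | $\zeta$ | $\xi$ |
| $u'$ | $\xi-2\delta$ | $\xi+\delta/3$ | $\zeta+\rho\eta$ | $\xi$ |

We have
$$\langle G_P-G_Q,P-Q\rangle=\tfrac13\langle\delta,p-q\rangle>0,\qquad\|G_P-G_Q\|=\ell\|P-Q\|.$$
Take $G$ from Lemma 2.5 and let $\mathcal F=G/\lambda$. Start from $x^0=\nabla f_n^*(u)$ and $y^{-1}=Q$. Below, vectors are listed by the four columns of the table.

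First,
$$u-G_Q-\nabla f_n(P)=(\delta,0,\nu\eta,0)\in N_{K^n}(P).$$
Hence $y^0=P$, and this vector is $v^0$. Moreover,
$$u-G_P-u'=4v^0,\qquad\langle v^0,\nabla f_n^*(u')-P\rangle=-m\gamma+\nu h=0.$$
By (3.1)–(3.2), $u^1=u'$, with $t_0=4$.

Next,
$$u'-G_P-\nabla f_n(Q)=(0,0,(2\rho+4\nu)\eta,0)\in N_{K^n}(Q).$$
Hence $y^1=Q$, and this vector is $v^1$. The vector $u'-G_Q-u=(0,0,(\rho+\nu)\eta,0)$ is a positive multiple of $v^1$. Also $\langle v^1,x^0-Q\rangle=0$, because block $m+2$ of both $x^0$ and $Q$ is $w$. Thus $x^2=x^0$, and the iteration repeats.

To see that neither point is a solution, change only block $m+1$ of $P$ to $q$, or that of $Q$ to $p$. In both cases the inner product in (1.1) equals $-\langle\delta,p-q\rangle/(3\lambda)<0$. Problem (1.1) is solvable because $K^n$ is compact, so $\Lambda_n\le\ell$. $\square$

### 3.3. The step-size threshold

Under Condition 3.7, define
$$\kappa_n=\sup\left\{\frac{\|x-y\|}{\sqrt{D_\varphi(x,y)}}\ \middle|\ y\in K,\ 0<D_\varphi(x,y)\le n\right\}.$$

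**Theorem 3.9.** *Assume Condition 3.7. There are constants $c,c'>0$, depending only on $\varphi$ and $K$, such that*
$$\frac c{\kappa_n}\le\Lambda_n\le\frac{c'}{\kappa_n}\qquad(n\ge3).$$
*Moreover, $\inf_{n\ge3}\Lambda_n>0$ if and only if $\liminf_{\|x\|\to\infty}\varphi(x)/\|x\|^2>0$.*

*Proof.* For $y\in K$, the function $D_\varphi(\cdot,y)$ is convex and vanishes at $y$. Condition 3.7 therefore gives
$$D_\varphi(x,y)\ge\frac\sigma2\min\{\|x-y\|^2,\ \varepsilon\|x-y\|\}\qquad(x\in\mathbb R^d,\ y\in K).\tag{3.12}$$
For $s>0$, put
$$R(s)=\max\{\|x-y\|\mid y\in K,\ D_\varphi(x,y)\le s\}>0.$$
The maximum exists by (3.12) and lower semicontinuity. By convexity, $R(s)/s$ is nonincreasing. Also $\kappa_n=\sup_{0<s\le n}R(s)/\sqrt s$, which is finite by (3.12). Write $\Delta=\operatorname{diam}K$.

*Lower bound.* Let $\omega_n$ be the function (3.3) for $(f_n,K^n)$. For any $x,y$ we can write $\rho\|x-y\|=\sum_i\rho_i\|x_i-y_i\|$ with $\rho_i\ge0$ and $\sum_i\rho_i^2=\rho^2$. Hence
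$$\omega_n(\rho)\le\rho^2\sup_{0<\tau\le\rho}\frac{\omega_1(\tau)}{\tau^2}.\tag{3.13}$$
Let $0<\tau\le\sqrt n/\kappa_n$. For $s\le n$ we have
$$\tau R(s)-s\le\tau\kappa_n\sqrt s-s\le\kappa_n^2\tau^2/4.$$
For $s>n$ we have $\tau R(s)\le\tau sR(n)/n\le s$. Thus $\omega_1(\tau)\le\kappa_n^2\tau^2/4$, and (3.13) gives
$$\omega_n(\rho)\le\kappa_n^2\rho^2/4\qquad(0\le\rho\le\sqrt n/\kappa_n).$$
Since $\operatorname{diam}K^n=\Delta\sqrt n$, the rule (3.4) holds whenever $\lambda L\kappa_n<c:=\min\{1/\Delta,\sqrt{\sigma/2}\}$. Theorem 3.5 yields $\Lambda_n\ge c/\kappa_n$.

*Upper bound.* The constants $c_0,\dots,c_3$ below depend only on $\varphi$ and $K$. Lemma 3.8, with $m=1$ and any fixed $\rho$ and $\eta$, gives $\Lambda_n\le c_0$ for all $n\ge3$. We claim that
$$\Lambda_n\le c_1\frac{\sqrt m}{R(m)}\qquad(m=1,\dots,n-2).\tag{3.14}$$
If $R(m)<2\Delta$, this follows from $\Lambda_n\le c_0$, provided that $c_1\ge2\Delta c_0$.

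Suppose that $R:=R(m)\ge2\Delta$. Choose $x$ and $y$ that attain $R(m)$, put $\eta=(x-y)/R$, and let $w$ be as in Lemma 3.8. Then $\langle\eta,x-w\rangle\ge R-\Delta\ge R/2$. By (2.1), the compactness of $K$ and the bound $R\le mR(1)$,
$$D_\varphi(x,w)\le m+D_\varphi(y,w)+\|\nabla\varphi(y)-\nabla\varphi(w)\|R\le c_2m.$$
Take $\rho=4c_2m/R$. The point $\nabla\varphi^*(\nabla\varphi(w)+\rho\eta)$ maximizes the concave function $\rho\langle\eta,\cdot-w\rangle-D_\varphi(\cdot,w)$, and the maximal value is at most $\rho h$. Therefore
$$\rho h\ge\rho\langle\eta,x-w\rangle-D_\varphi(x,w)\ge\frac{\rho R}2-c_2m=\frac{\rho R}4.$$
So $h\ge R/4$. Using $1\le mR(1)/R$, we see that the numerator of $\ell$ in (3.11) is at most
$$\Big(4c_2+12\gamma+\tfrac13\|\delta\|R(1)\Big)\frac mR=c_3\frac mR.$$
This proves (3.14).

For real $s\in[1,n]$, the integer $m=\min\{\lfloor s\rfloor,n-2\}$ satisfies $m\le s\le3m$. Hence $R(s)/\sqrt s\le3R(m)/\sqrt m$. For $s\le1$ we have $R(s)/\sqrt s\le\kappa_1$. It follows that $\Lambda_n\kappa_n\le\max\{3c_1,c_0\kappa_1\}$.

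*The last assertion.* The sequence $\{\kappa_n\}$ is bounded exactly when $D_\varphi(x,y)/\|x-y\|^2$ has a positive lower bound over $y\in K$ and $x\ne y$. For $x$ in a bounded set, such a bound follows from (3.12). Furthermore, $D_\varphi(x,y)=\varphi(x)+O(1+\|x\|)$ uniformly in $y\in K$. So the bound holds for all $x$ exactly when $\varphi$ grows at least quadratically. $\square$

**Example 3.10.** Let $\varphi(t)=|t|^r/r$ with $1<r<2$, and let $K$ be a nondegenerate compact interval. Then $R(s)\asymp s^{1/r}$ for $s\ge1$, and so $\Lambda_n\asymp n^{1/2-1/r}$.

In infinite dimensions, the whole range of step-sizes can be lost.

**Corollary 3.11.** *Let $C=\{x\in\ell^2\mid |x_i|\le1\text{ for all }i\}$. There is a kernel $f:\ell^2\to\mathbb R$, with Lipschitz and sequentially weak-to-weak continuous gradient, that is strongly convex on $C$ and on every ball, but has $\Lambda(f,C)=0$.*

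*Proof.* Let $\varphi(t)=\int_0^t\operatorname{arsinh}s\,ds$ and $f(x)=\sum_i\varphi(x_i)$. Then $f^*(u)=\sum_i(\cosh u_i-1)$, and $\varphi''(t)=(1+t^2)^{-1/2}$. Both $f$ and $f^*$ are finite and differentiable on $\ell^2$, so $f$ is a kernel. The Lipschitz and strong convexity properties follow from the formula for $\varphi''$. Weak sequential continuity holds because $\nabla f$ is Lipschitz and acts coordinatewise.

Extend a mapping and a starting pair for $[-1,1]^n$ by zero coordinates. The new iterates are the old ones extended by zeros, so $\Lambda(f,C)\le\Lambda_n$ for every $n$. Since $\varphi(t)/t^2\to0$ as $|t|\to\infty$, Theorem 3.9 gives $\inf_n\Lambda_n=0$. $\square$

For the entropy, Theorem 3.5 and Lemma 3.8 agree even in the leading constant.

**Theorem 3.12.** *Let $f$ be the entropy of Example 1.1.*

(1) *Let $C\subseteq(0,b]^n$ be compact and convex, with diameter $\Delta>0$, and assume Condition 3.2. Algorithm 3.1 converges to a solution if*
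$$8b^2\big(e^{\lambda L\Delta}-1-\lambda L\Delta\big)<\Delta^2.\tag{3.15}$$
*If such a set $C$ lies in the probability simplex, then $\lambda L\le\sqrt2-1$ suffices.*

(2) *Let $0<a<b$, $\delta=\log(b/a)$ and $n\ge3$. Then*
$$\frac{\log\big(1+\frac n8(1-a/b)^2\big)}{(b-a)\sqrt n}\le\Lambda(f,[a,b]^n)\le\frac{1+\delta/3+\log(1+3n\delta)}{(b-a)\sqrt{n-1}}.\tag{3.16}$$
*In particular, for fixed $a$ and $b$,*
$$\Lambda(f,[a,b]^n)=\frac{\log n+O(1)}{(b-a)\sqrt n}.$$

*Proof.* Here $\varphi(t)=t\log t-t$, $\nabla\varphi^*=\exp$, and we can take $\sigma=1/b$ on $C$. For $0<y\le b$ and $\tau\ge0$,
$$\sup_x\{\pm\tau(x-y)-D_\varphi(x,y)\}=y(e^{\pm\tau}-1\mp\tau)\le b(e^\tau-1-\tau).$$
The function $(e^\tau-1-\tau)/\tau^2$ increases on $(0,\infty)$. The argument for (3.13) therefore gives $\omega(\rho)\le b(e^\rho-1-\rho)$, and (3.15) implies (3.4).

In the simplex we may take $b=1$, and $\Delta\le\sqrt2$. For $\lambda L\le\sqrt2-1$, the ratio of the two sides of (3.15) is then at most $4(e^{2-\sqrt2}-3+\sqrt2)<0.85$. This proves (1).

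For the cube, $\Delta=(b-a)\sqrt n$, and (3.15) holds whenever $e^{\lambda L\Delta}\le1+\Delta^2/(8b^2)$. This is the lower bound in (3.16).

For the upper bound, apply Lemma 3.8 with $q=a$, $p=w=b$, $\eta=1$ and $m=n-2$. Then
$$\gamma=b\delta(1-e^{-3\delta})\le b\delta,\qquad h=b(e^\rho-1).$$
The choice $\rho=\log(1+3m\gamma/b)$ gives $3m\gamma/h=1$ and $\rho\le\log(1+3n\delta)$. The bound now follows from (3.11). $\square$

The cycles of Lemma 3.8 start from a prescribed pair. A variant shows that the failure need not depend on an exact choice of that pair.

**Theorem 3.13.** *Let $f$ be the entropy, $C=[a,b]^n$ with $0<a<b$, and $\delta=\log(b/a)$. For all sufficiently large $n$ and every $\lambda>0$, there is a strongly monotone affine mapping $\mathcal F$ whose Lipschitz constant satisfies*
$$\lambda L\le\frac{\log(4n)+18\delta}{(b-a)\sqrt{n-1}}$$
*and which has the following property. For all $(x^0,y^{-1})$ in a nonempty relatively open subset of $U\times C$, the sequence $\{y^k\}_{k\ge0}$ alternates between two vertices of $C$, neither of which solves (1.1).*

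*Proof.* We list vectors by their first $n-2$ coordinates, which are equal, and their last two. Put $M=\log(4n)+16\delta$ and
$$P=(b,b,b),\quad Q=(a,a,b),\quad g=(0,2\delta,-M),$$
$$G_Q=(-2\delta,0,-M-\delta),\qquad G_P=G_Q+g.$$
Since $\langle g,P-Q\rangle=2\delta(b-a)>0$, Lemma 2.5 provides a mapping $\mathcal F=G/\lambda$ with the stated Lipschitz bound. The point $P$ is not a solution because coordinate $n-1$ of $G_P$ is positive. The point $Q$ is not a solution because the first coordinate of $G_Q$ is negative.

Write $s_k=t_k-1$. If $v^k\ne0$, the function
$$\chi_k(s)=\sum_iv_i^ky_i^k\big(\exp(-g_i^k-sv_i^k)-1\big)$$
is strictly decreasing. By (3.1)–(3.2), a zero of $\chi_k$ in $[-1,\infty)$ must be $s_k$.

Define $S$ by $e^{S\delta/2}=4(1+4e^{16\delta})$, and put $A=(2S+3)\delta$ and $\tau=\delta/(8M)<1$. Take $n$ so large that
$$A\le3M,\qquad(n-2)a\delta(1-e^{-\tau\delta})>Aae^{2\delta}+3Mb.\tag{3.17}$$
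This is possible because $A$ does not depend on $n$, and the two sides of the second inequality have orders $n/\log n$ and $\log n$. Let $V=(\delta/2,2\delta)^n$. We claim that the property
$$y^{k-1}=Q,\qquad y^k=P,\qquad v^k\in V\tag{3.18}$$
passes from $k$ to $k+2$.

Assume (3.18). Then $g^k=g$, and for $s\ge0$,
$$\frac\delta2e^{M-2s\delta}-2n\delta<\frac{\chi_k(s)}b<2\delta e^{-s\delta/2}(n+e^M)-\frac{n\delta}2.$$
The left side vanishes at $s=8$, and the right side at $s=S$. Hence $8<s_k<S$. By (3.1),
$$u^{k+1}-G_P-\nabla f(Q)=(3\delta,-3\delta,3M+\delta)-s_kv^k.$$
The first $n-1$ coordinates of this vector lie in $(-A,-\delta)$, and the last lies in $(0,3M)$. So the vector is interior to $N_C(Q)$. Thus $y^{k+1}=Q$, and the vector is $v^{k+1}$.

Now $g^{k+1}=-g$. The last two terms of $\chi_{k+1}(0)$ are negative and the others vanish. On the other hand, by (3.17),
$$\chi_{k+1}(-\tau)\ge(n-2)a\delta(1-e^{-\tau\delta})-Aae^{2\delta}-3Mb>0.$$
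Hence $-\tau<s_{k+1}<0$. By (3.1),
$$u^{k+2}-G_Q-\nabla f(P)=(\delta,\delta,\delta)-s_{k+1}v^{k+1}.$$
Each coordinate of $s_{k+1}v^{k+1}$ has modulus at most $3M\tau=3\delta/8$. So this vector lies in $V\subseteq N_C(P)$, which proves the claim.

Property (3.18) holds at $k=0$ if $y^{-1}=Q$ and $\nabla f(x^0)=\nabla f(P)+G_Q+(\delta,\delta,\delta)$. For this pair, $v^0$, $v^1$ and $v^2$ are interior to their normal cones, and the zeros $s_0,s_1>-1$ depend continuously on the data. Every sufficiently close starting pair therefore gives $y^0=P$, $y^1=Q$, $y^2=P$ and $v^2\in V$. The claim then applies from $k=2$ on. $\square$

## 4. A numerical example

The figures in this section are evaluations of the formulas above. Take the entropy on $C=[1/4,1]^n$, where $\sigma=1$ and $\delta=\log4$.

For $n=1000$, the choices in the proof of Theorem 3.12 give
$$m=998,\qquad\gamma=\tfrac{63}{64}\log4,\qquad h=3m\gamma\approx4085.7,\qquad\rho=\log(1+h)\approx8.3155.$$
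Formula (3.11) yields $\lambda L\approx0.3935<\sqrt2-1$. By [17], the two-projection method (1.2) converges on this problem. Algorithm 3.1, started from two feasible points, follows the cycle in Table 1.

| | coordinates $1,\dots,998$ | coordinate $999$ | coordinate $1000$ |
|---|---|---|---|
| $x^{2j}$ | $1/4$ | $4^{-1/3}$ | $1$ |
| $y^{2j}$ | $1$ | $1$ | $1$ |
| $x^{2j+1}$ | $1/64$ | $4^{-2/3}$ | $1+h$ |
| $y^{2j-1}$ | $1/4$ | $1/4$ | $1$ |

*Table 1. A cycle of Algorithm 3.1 in dimension $1000$.*

Table 2 shows how the threshold falls with the dimension. The guarantee $\sqrt2-1$ for (1.2) is the same in each row.

| $n$ | lower bound | upper bound |
|---|---|---|
| $10^3$ | $0.179$ | $0.414$ |
| $10^4$ | $0.087$ | $0.162$ |
| $10^6$ | $0.0148$ | $0.0223$ |

*Table 2. The bounds (3.16) for $\Lambda(f,[1/4,1]^n)$, rounded outwards.*

## 5. Conclusions

The half-space makes the admissible step-size depend on the kernel far outside the feasible set. For the product problems of Condition 3.7, this dependence is described by $\kappa_n$ up to constant factors. The price of the half-space is bounded exactly for kernels of at least quadratic growth. For the entropy on a cube in the open orthant, it is a factor of order $\sqrt n/\log n$.

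Our cycles rely on multipliers $t_k>1$. Imposing $t_k=1$ in (3.1) gives
$$y^{k+1}=\Pi_C\nabla f^*\big(\nabla f(y^k)-2\lambda \mathcal F(y^k)+\lambda \mathcal F(y^{k-1})\big).$$
This is the Bregman form [10] of the forward-reflected-backward method [12]. It also uses one evaluation of $\mathcal F$ and one projection onto $C$, but it depends only on the restriction of $f$ to $C$. Our results give a reason to prefer it for kernels of subquadratic growth.

We have not determined the $O(1)$ term in Theorem 3.12. Adaptive step-sizes, and feasible sets that touch the boundary of $\operatorname{dom}f$, also remain to be studied.
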